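# Out-of-distribution Optimality from a Single Causal Invariant Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yi, Chen and Zhu showed that transformations preserving the causal feature make it possible to learn a minimax optimal model from one domain. Their result consists of three theorems, each with its own proof. We obtain all three from one integral formula. The formula gives the risk of a model after its input is replaced by a fixed representative with the same causal feature. It yields a chain of three inequalities, and each theorem is read off from a different link. The product distribution and the two factorization lemmas of the original treatment are no longer needed. We also construct the representatives measurably, a step that the original argument requires but omits.

## 1 Introduction

A model fitted in one domain may rely on correlations that disappear in another. Out-of-distribution (OOD) generalization asks for a model whose worst risk over a family of domains is as small as possible. When the domains share a causal mechanism, the natural candidate is the best predictor based on the causal feature.

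That feature is rarely known, but one may know transformations that preserve it. Wang, Yi, Chen and Zhu [1] call these *causal invariant transformations* (CITs). Their main result says that the best predictors based on the causal feature

1. minimize the worst risk over all domains;
2. minimize the worst source risk over all CITs;
3. are exactly the minimizers of the source risk among models invariant under a *causal essential set* of CITs.

The three parts are proved separately in [1]. The first uses a new domain in which input and noise are independent. The second uses a choice function. The third uses a factorization lemma proved by contradiction, which borrows a reduction from another such lemma. Conditional risks are compared four times in all.

In this paper we show that one comparison is enough. Let $\rho$ send inputs with the same causal feature to a common representative. Write $R_P$ for the risk in domain $P$, and let $f$ be a best predictor based on the causal feature. Then every model $h$ satisfies

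$$
R_P(f)\ \le\ R_P(h\circ\rho)\ \le\ \sup_{\text{CITs }T}R_P(h\circ T)\ \le\ \sup_{\text{domains }Q}R_Q(h).
$$

Stopping after one inequality gives part 3, because an invariant model satisfies $h\circ\rho=h$. Stopping after two gives part 2, and the whole chain gives part 1. The map $\rho$ is taken from [1], where it serves only for part 2. Our contribution is the observation that it replaces the other arguments as well.

Section 3 states the theorems, and Appendix A proves them using only the theorems of Tonelli and Lusin.

## 2 Related Work

We group earlier work by the ingredient it shares with our argument.

**Minimax Optimality of Causal Prediction.** Rojas-Carulla et al. [2, Theorems 1 and 4] proved worst-case optimality of regression on an invariant subset of covariates under squared loss. Kühne, Schur and Peters [3, Proposition 15] extended this to losses that are strictly consistent for the mean. Arjovsky [4, Theorem A.1] argues through an environment whose non-causal variables are constant, which is the effect of $\rho$ when the causal feature is a set of coordinates. These results are counterparts of part 1.

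**Invariance and Data Augmentation.** Wang and Veitch [5, Theorem 9] analyze augmentation and hard invariance constraints under a different causal model. For group actions, it is classical that the invariant functions are the functions of a maximal invariant [6, Section 6.2]. We use the same elementary observation for causal essential sets. Composing a model with a choice of orbit representatives is known as canonicalization; see, e.g., [7].

**Measurable Selection.** Borel sections of continuous maps on compact sets go back at least to Federer and Morse [8]. Our Lemma 1 is a standard fact of this kind, and taking the least point of each fibre is a standard way to prove it. We include the proof for completeness.

## 3 OOD Optimality via Causal Invariance

The model, definitions and theorems of this section are those of [1], with the same theorem numbers. We make explicit three conventions that are tacit there, concerning measurability, null sets and finite risk. Section 3.5 shows that the statements are false without them.

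### 3.1 The Causal Mechanism

The input $X\in\mathcal X$ and the outcome $Y$ satisfy

$$
Y=m(g(X),\eta),\qquad \eta\perp\!\!\!\perp g(X),\qquad \eta\sim F. \tag{1}
$$

The causal feature map $g$, the structural function $m$ and the noise law $F$ are fixed. The noise may depend on $X$, provided it is independent of $g(X)$. Let $\mathcal P$ be the set of all laws of $(X,Y)$ arising from (1). For $P\in\mathcal P$, let $\mu_P$ be the law of $g(X)$. The risk of a model $h$ is

$$
R_P(h)=\mathbb E_P[\mathcal L(h(X),Y)].
$$

All spaces are standard Borel, that is, measurably isomorphic to Borel subsets of $\mathbb R$. This covers every Borel subset of $\mathbb R^d$ or of any Polish space [9, Theorem 15.6]. The maps $g$, $m$, $\mathcal L$, all models and all transformations are Borel. We take $\mathcal L\ge0$ so that expectations exist. For a signed loss under which they all exist, the proofs hold with Fubini's theorem in place of Tonelli's.

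### 3.2 Optimality via the Causal Feature

By (1), the conditional risk $\mathbb E_P[\mathcal L(z,Y)\mid g(X)=w]$ is given in every domain by the same Borel function

$$
\ell(z,w)=\int \mathcal L(z,m(w,u))\,F(du). \tag{2}
$$

Call a model $\phi\circ g$ *optimal at* $w\in g(\mathcal X)$ if $\phi(w)\in\arg\min_z\ell(z,w)$. Let $\mathcal H_P$ be the set of models $\phi\circ g$ that are optimal at $\mu_P$-almost every $w$. Fix a source domain $P_{\rm s}\in\mathcal P$, and put

$$
\mathcal H_{\rm s}=\mathcal H_{P_{\rm s}},\qquad 
\mathcal H_*=\arg\min_h\ \sup_{P\in\mathcal P}R_P(h). \tag{3}
$$

Functions that agree almost surely are identified in [1]. The first theorem spells out what this means for the inclusion.

**Theorem 1.** *We have $\mathcal H_{\rm s}\subseteq\mathcal H_*$ in both of the following senses.*

*(i) Every $f\in\mathcal H_{\rm s}$ that is optimal at all $w\in g(\mathcal X)$ belongs to $\mathcal H_*$.*

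*(ii) If the minimax problem has a solution, every $f\in\mathcal H_{\rm s}$ agrees $P_{\rm s}$-almost surely with a solution.*

The proof in [1] uses almost sure optimality under every $P\in\mathcal P$. Since $X$ may be a point mass, that proof establishes (i).

### 3.3 Optimality via All Transformations

**Definition 1.** A transformation $T:\mathcal X\to\mathcal X$ is a *CIT* if $g\circ T=g$. The set of all CITs is $\mathcal T_g$.

The second theorem replaces the unseen domains by transformed copies of the source.

**Theorem 2.** *We have*

$$
\mathcal H_{\rm s}\subseteq\arg\min_h\ \sup_{T\in\mathcal T_g}R_{P_{\rm s}}(h\circ T). \tag{4}
$$

### 3.4 Optimality via a Causal Essential Set

**Definition 2.** A set $\mathcal I_g\subseteq\mathcal T_g$ is a *causal essential set* if $g(x)=g(x')$ implies $x'=(T_1\circ\cdots\circ T_K)(x)$ for some finite sequence $T_1,\dots,T_K\in\mathcal I_g$, which may depend on $x$ and $x'$.

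The third theorem describes $\mathcal H_{\rm s}$ exactly in terms of any such set.

**Theorem 3.** *Let $\mathcal I_g$ be a causal essential set, and suppose $\mathcal H_{\rm s}$ contains a model of finite source risk. Then*

$$
\mathcal H_{\rm s}=\arg\min_h\ \{R_{P_{\rm s}}(h):\ h\circ T=h\ \text{ for all }T\in\mathcal I_g\}. \tag{5}
$$

The proof in [1] uses the same supposition, since it picks a member of $\mathcal H_{\rm s}$ and cancels its risk. Appendix B treats the further case in which $\mathcal H_{\rm s}$ is empty.

### 3.5 Necessity of the Conventions

The following examples use squared loss. They play no part in the proofs.

**Null sets.** Let $\mathcal X=\{0,1\}$, $g(x)=x$ and $Y=X$, with $X=0$ in the source domain. The constant model $0$ lies in $\mathcal H_{\rm s}$ and has worst risk $1$, whereas $h(x)=x$ has worst risk $0$. So Theorem 1 cannot hold for every version of an almost surely defined model.

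**Finite risk.** Let $g(x)=x$ on $\mathbb R$ and $Y=X\eta$, where $\eta$ is a fair random sign and $\mathbb E_{P_{\rm s}}X^2=\infty$. Then $\ell(z,w)=z^2+w^2$. Every model is feasible in (5) and has infinite risk, so every model is a minimizer. Only those that vanish almost surely lie in $\mathcal H_{\rm s}$.

**Measurability.** Take $S\subseteq[0,1]$ such that both $S$ and its complement have outer Lebesgue measure one. Let $\mathcal X\subseteq[0,1]\times\{0,1\}$ be the graph of $\mathbf 1_S$, with the trace $\sigma$-field. It has outer measure one for the product of Lebesgue measure and a fair coin, so it inherits that measure. Writing $X=(W,\eta)$, put $g(X)=W$ and $Y=\eta$. Then (1) holds. Since $g$ is injective, the identity is the only CIT, and it forms a causal essential set. The members of $\mathcal H_{\rm s}$ have risk $1/4$, but $h(w,u)=u$ has risk $0$. Thus Theorems 2 and 3 fail on arbitrary measurable spaces, and a choice function alone cannot prove them.

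## 4 Concluding Remarks

The three theorems of [1] have a common cause. Once each input is replaced by its representative, a model sees only the causal feature, and its risk can be minimized one feature value at a time. This replacement is invisible to invariant models, it is a CIT, and it produces a valid domain. These three properties give Theorems 3, 2 and 1 respectively.

## References

[1] R. Wang, M. Yi, Z. Chen and S. Zhu. Out-of-distribution generalization with causal invariant transformations. *CVPR*, 2022. arXiv:2203.11528.

[2] M. Rojas-Carulla, B. Schölkopf, R. Turner and J. Peters. Invariant models for causal transfer learning. *Journal of Machine Learning Research* 19, 2018.

[3] L. Kühne, F. Schur and J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

[4] M. Arjovsky. *Out of Distribution Generalization in Machine Learning*. PhD thesis. arXiv:2103.02667, 2021.

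[5] Z. Wang and V. Veitch. The causal structure of domain invariant supervised representation learning. arXiv:2208.06987, 2022.

[6] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, third edition. Springer, 2005.

[7] N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. arXiv:2402.16077, 2024.

[8] H. Federer and A. P. Morse. Some properties of measurable functions. *Bulletin of the American Mathematical Society* 49, 1943.

[9] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

## Appendix A: Proofs

### A.1 Representatives

We first pick one input for almost every value of the causal feature. If $g$ takes only countably many values, any choice will do.

**Lemma 1.** *For each $P\in\mathcal P$ there are a Borel set $A$ with $\mu_P(A)=1$ and a Borel map $a:A\to\mathcal X$ with $g(a(w))=w$.*

*Proof.* Regard the input and feature spaces as Borel subsets of $\mathbb R$. Lusin's theorem [9, Theorems 17.11 and 17.12] gives compact sets $K_n\subseteq\mathcal X$ such that $P(X\in K_n)>1-1/n$ and $g|_{K_n}$ is continuous. Put $A_n=g(K_n)\setminus\bigcup_{j<n}g(K_j)$. These sets are Borel, and their union $A$ has $\mu_P$-measure one.

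For $w\in A_n$, let $a(w)$ be the least point of the nonempty compact set $K_n\cap g^{-1}(w)$. For every real $t$,

$$
\{w\in A_n:\ a(w)\le t\}=A_n\cap g\big(K_n\cap(-\infty,t]\big).
$$

The last image is compact, so $a$ is Borel. ∎

### A.2 The Chain of Inequalities

Fix $P\in\mathcal P$, with $A$ and $a$ as in Lemma 1. Put $\rho(x)=a(g(x))$ if $g(x)\in A$, and $\rho(x)=x$ otherwise. Then $\rho$ is a CIT. Since $(g(X),\eta)$ has law $\mu_P\times F$, Tonelli's theorem gives, for every model $h$,

$$
R_P(h\circ\rho)=\int_A \ell\big(h(a(w)),w\big)\,\mu_P(dw). \tag{6}
$$

A model $f=\phi\circ g$ satisfies $f\circ\rho=f$ and $f(a(w))=\phi(w)$. If $f\in\mathcal H_P$, it therefore minimizes the integrand in (6) almost everywhere. Hence, for all $f\in\mathcal H_P$ and all models $h$,

$$
R_P(f)\ \le\ R_P(h\circ\rho)\ \le\ \sup_{T\in\mathcal T_g}R_P(h\circ T)\ \le\ \sup_{Q\in\mathcal P}R_Q(h). \tag{7}
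$$

The last inequality holds because $(T(X),Y)$ satisfies (1), with the same noise, whenever $T$ is a CIT.

### A.3 Proofs of the Theorems

**Proof of Theorem 1.** In (i), $f$ belongs to $\mathcal H_P$ for every $P$. Taking the supremum over $P$ in (7) gives $\sup_PR_P(f)\le\sup_QR_Q(h)$ for every $h$.

For (ii), take $h\in\mathcal H_*$ and a Borel set $B$ with $\mu_{P_{\rm s}}(B)=1$ on which $f$ is optimal. Let $f'$ equal $f$ on $g^{-1}(B)$ and $h$ elsewhere. Conditioning any $P\in\mathcal P$ on $g(X)\in B$, or on its complement, preserves (1). So $R_P(f')$ is a convex combination of $R_{P_1}(f)$ and $R_{P_2}(h)$, where $P_1,P_2\in\mathcal P$ and $f\in\mathcal H_{P_1}$; a term of weight zero is omitted. Both risks are at most $\sup_QR_Q(h)$, the first by (7). Thus $f'\in\mathcal H_*$. ∎

**Proof of Theorem 2.** Let $P=P_{\rm s}$ and $f\in\mathcal H_{\rm s}$. Since $f\circ T=f$ for every CIT, the first two inequalities of (7) give

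$$
\sup_{T\in\mathcal T_g}R_P(f\circ T)=R_P(f)\le\sup_{T\in\mathcal T_g}R_P(h\circ T)
$$

for every $h$. ∎

**Proof of Theorem 3.** Suppose $h$ is feasible in (5) and $g(x)=g(x')$. Write $x'=(T_1\circ\cdots\circ T_K)(x)$ with $T_i\in\mathcal I_g$. Removing the $T_i$ one at a time gives $h(x')=h(x)$. So $h$ is a function of $g$. Conversely, every model that is a function of $g$ is feasible.

Let $P=P_{\rm s}$. Every feasible $h$ satisfies $h\circ\rho=h$, so the first inequality of (7) shows that every $f\in\mathcal H_{\rm s}$ is a minimizer. Fix such an $f$, and let $h$ be any minimizer. The integrals (6) for $h$ and $f$ are equal and finite, and their integrands are ordered almost everywhere. The integrands therefore agree almost everywhere, which says that $h\in\mathcal H_{\rm s}$. ∎

## Appendix B: The Case of No Optimal Model

Appendix A covers every case treated by the proofs in [1]. For completeness, we show that (5) also holds when $\mathcal H_{\rm s}$ is empty, provided some feasible model has finite risk. It suffices to prove that every minimizer lies in $\mathcal H_{\rm s}$ without assuming that set to be nonempty.

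Here alone we use the Jankov–von Neumann theorem, in the following form [9, Theorems 18.1 and 21.10]. Let $E$ be a Borel subset of a product of two standard Borel spaces, let $D$ be its projection to the first factor, and let $\mu$ be a probability measure on that factor. Then there are a Borel set $D'\subseteq D$, with $D\setminus D'$ $\mu$-null, and a Borel map $b$ on $D'$ whose graph lies in $E$.

Let $h$ be a minimizer, and take $A$ and $a$ from Lemma 1 for $P_{\rm s}$. Apply the theorem to $\mu=\mu_{P_{\rm s}}$ and

$$
E=\{(w,z):\ w\in A,\ \ \ell(z,w)<\ell(h(a(w)),w)\}.
$$

Replacing $h$ by $b\circ g$ on $g^{-1}(D')$ gives a feasible model. By (6), its risk is strictly below the finite risk of $h$ unless $\mu(D')=0$. Hence $D$ is null, and $h\in\mathcal H_{\rm s}$. ∎
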